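# Eigenvalues of Linear Transformations with the Cartesian P-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many diagonal blocks are needed for a linear transformation with the Cartesian P-property to have a prescribed finite list $\Lambda$ among its eigenvalues, the block sizes being unrestricted. With $m\ge2$ blocks, every eigenvalue lies in the wedge $|\arg\lambda|<\pi-\pi/m$. Three blocks already allow arbitrarily many eigenvalues in the left half-plane. Our main result is that the Blaschke sum $\beta$ of these eigenvalues is nevertheless at most $\frac72m\log(5m)$, whatever the block sizes, and that this is optimal up to the logarithm. Conversely, every self-conjugate list that avoids the origin and stays at angle at least $\theta\in(0,\pi/2]$ from the negative real axis occurs with $O((1+\beta)/\theta)$ blocks. Hence a family of such lists needs a bounded number of blocks exactly when its Blaschke sums are bounded. For fixed $\theta$, the least number of blocks is determined up to a logarithmic factor.

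**Keywords:** Cartesian P-property – SDLCP – Eigenvalues – Kellogg's wedge – Blaschke product

## 1. Introduction

Most of the theory of the *semidefinite linear complementarity problem* (SDLCP) concerns monotone transformations. Chen and Qi [4] identified a nonmonotone class for which the problem still has a unique solution, a locally Lipschitzian solution map and a convergent continuation method. We study how far the spectrum of a transformation in this class can be from that of a monotone one.

Let $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_m$ be the space of block-diagonal real symmetric matrices with blocks of sizes $n_1,\dots,n_m$, with the trace inner product. For a linear $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the SDLCP asks for $X\succeq0$ with $L(X)+Q\succeq0$ and $\langle X,L(X)+Q\rangle=0$. Following [4], $L$ has the *Cartesian P-property* if

$$\max_{1\le\nu\le m}\langle X_\nu,L_\nu(X)\rangle>0\qquad\text{for all }0\ne X\in\mathcal S,\tag{1}$$

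where the subscript $\nu$ selects a block. It has the *Cartesian $P_0$-property* if and only if $L+\epsilon I$ satisfies (1) for every $\epsilon>0$.

The eigenvalues are understood in the two extreme cases.

(i) If $m=1$, then $L$ is strongly monotone, and its eigenvalues have positive real parts.

(ii) If $n_1=\cdots=n_m=1$ and $m\ge2$, then $L$ is a P-matrix of order $m$. Kellogg [10] showed that its eigenvalues satisfy the sharp inequality $|\arg\lambda|<\pi-\pi/m$ (see also [11]).

Much less is known in between. Real eigenvalues are positive even under the weaker P-property [9]. In an orthonormal basis adapted to the blocks, $L$ is a P-matrix of order $\dim\mathcal S$, but the resulting wedge degenerates as the blocks grow. Yuan's lemma [16] gives positive stability for $m=2$. For larger $m$, results of Chen and Yuan [6] and of Agrachev and Lerario [1] give a convex combination of the forms in (1) with few negative directions. This alone does not confine the spectrum, since a rank-one perturbation of a skew transformation can move all its eigenvalues. For $m\ge3$ we know of no earlier bound on the nonreal eigenvalues that is independent of the block sizes.

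Call a finite list $\Lambda\subset\mathbb C\setminus(-\infty,0]$ *admissible* if it is closed under conjugation, counting multiplicities. Let $m(\Lambda)$ be the least $m$ such that, for some block sizes, a transformation satisfying (1) has $\Lambda$ among its eigenvalues, with at least the given algebraic multiplicities. Put

$$\beta(\Lambda):=\sup_{t>0}\sum_{\lambda\in\Lambda,\ \operatorname{Re}\lambda<0}\log\left|\frac{t-\lambda}{t+\lambda}\right|,\qquad
\theta(\Lambda):=\min\Big\{\frac\pi2,\ \min_{\lambda\in\Lambda}(\pi-|\arg\lambda|)\Big\}.$$

We show that Kellogg's wedge depends only on the number of blocks (Proposition 1), and that

$$\beta(\Lambda)\le\tfrac72\,m(\Lambda)\log\big(5m(\Lambda)\big),\qquad m(\Lambda)\le C\,\frac{1+\beta(\Lambda)}{\theta(\Lambda)},\tag{2}$$

with an absolute constant $C$ (Propositions 2 and 4). The *number* of eigenvalues in the left half-plane is not controlled by $m$, even for $m=3$ (Corollary 3).

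The first inequality in (2) is the main result. Its proof uses block scalings, as in the theory of the structured singular value [13], a count of positive eigenvalues in the spirit of [1], and a random choice with a union bound, as in [12]. For scalar blocks, condition (5) below is the subject of Rump's theory of the sign-real spectral radius [14]. The new step is Lemma 1, which lets us keep the scaling under control at a determinant cost that is only polynomial in $m$ per block. The second inequality uses a cyclic interconnection of passive systems, a structure familiar from the secant criterion [2].

Section 2 establishes the wedge and Section 3 the bound on $\beta$. Section 4 constructs transformations with prescribed eigenvalues, and Section 5 uses them to estimate $m(\Lambda)$. Section 6 concludes.

**Notation:** Logarithms are natural unless a base is shown, and $\log^+=\max\{\log,0\}$. The operator norm is $|||\cdot|||$. For a self-adjoint operator $F$, $[F]_+$ is its positive part. For a linear operator $M$ with singular values $\sigma_i$, set $\Pi(M):=\prod_i\max\{1,\sigma_i\}$. Since $\Pi(M)=\max_{j\ge0}|||\wedge^jM|||$, the function $\Pi$ is submultiplicative, and $\sum_i\log^+|\mu_i|\le\log\Pi(M)$ for the eigenvalues $\mu_i$ of $M$ (Weyl's inequality [3]). For $t>0$ let $\omega_t(\lambda):=\log^+|(t-\lambda)/(t+\lambda)|$. This vanishes for $\operatorname{Re}\lambda\ge0$, and

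$$\omega_t(\lambda)=\operatorname{artanh}\frac{2t\,|\operatorname{Re}\lambda|}{t^2+|\lambda|^2}\qquad\text{for }\operatorname{Re}\lambda<0.\tag{3}$$

## 2. The eigenvalue wedge

We begin with a single eigenvalue.

**Proposition 1.** *Let $m\ge2$ and let $L$ have the Cartesian P-property. Then every eigenvalue $\lambda$ of $L$ is nonzero and satisfies $|\arg\lambda|<\pi-\pi/m$.*

*Proof.* We may assume $\operatorname{Re}\lambda\le0$. If $\lambda$ were real, a real eigenvector would violate (1). Hence $\theta:=\pi-|\arg\lambda|$ lies in $(0,\pi/2]$.

Let $Z\in\mathcal S+i\mathcal S$ be an eigenvector. Its real and imaginary parts are linearly independent, so $X:=\operatorname{Re}(e^{i\phi}Z)\neq0$ for every real $\phi$. We have

$$2\langle X_\nu,L_\nu(X)\rangle=-|\lambda|\cos\theta\ \mathrm{tr}[Z_\nu\bar Z_\nu]+\operatorname{Re}\big(\lambda e^{2i\phi}\,\mathrm{tr}[Z_\nu^2]\big).$$

Since $|\mathrm{tr}[Z_\nu^2]|\le\mathrm{tr}[Z_\nu\bar Z_\nu]$, this can be positive only if $\mathrm{tr}[Z_\nu^2]\ne0$ and $\cos(2\phi+\phi_\nu)>\cos\theta$, where $\phi_\nu:=\arg(\lambda\,\mathrm{tr}[Z_\nu^2])$. That confines $e^{2i\phi}$ to an open arc of length $2\theta$. By (1), at most $m$ such arcs cover the unit circle. Thus $2\theta m>2\pi$. □

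The wedge is attained for every $m\geq 2$; see Corollary 2.

## 3. A Blaschke bound independent of the block sizes

The next result restricts all eigenvalues in the left half-plane simultaneously.

**Proposition 2.** *Let $L$ have the Cartesian $P_0$-property, and let $\lambda_1,\lambda_2,\dots$ be its eigenvalues, repeated according to algebraic multiplicity. Then*

$$\sum_j\omega_t(\lambda_j)\le\tfrac72\,m\log(5m)\qquad\text{for every }t>0.\tag{4}$$

The proof works with the Cayley transform of $L$ and needs two lemmas. In the first, $M:\mathcal S\to\mathcal S$ is a linear transformation such that

$$\text{for every }H\ne0\text{ there is a }\nu\text{ with }\ \|M_\nu(H)\|<\|H_\nu\|.\tag{5}$$

Let $M_{\nu\mu}:\mathcal S_\mu\to\mathcal S_\nu$ be its blocks, and put $c_{\nu\mu}:=|||M_{\nu\mu}|||$ and $\eta:=16e\,m^2$.

**Lemma 1.** *Let $m\ge2$, let $M$ satisfy (5), and suppose that all $c_{\nu\mu}$ are positive. There are self-adjoint operators $A_\nu(z)$ and $B_\nu$ on $\mathcal S_\nu$, with $A_\nu$ smooth in $z\in\mathbb R^m_{++}$, such that*

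$$0\prec A_\nu(z)\preceq I\preceq B_\nu,\qquad \det A_\nu(z)=\eta^{-1},\qquad\det B_\nu\le2,$$

*and the following holds. Define*

$$f_\nu(z,H):=\langle M_\nu(H),A_\nu(z)M_\nu(H)\rangle-\langle H_\nu,B_\nu H_\nu\rangle,\qquad r_\nu(z):=\frac1\eta\sum_\mu c_{\nu\mu}^2z_\mu-8m^2z_\nu .$$

*Then $\min_\nu\{f_\nu(z,H)+r_\nu(z)\}\le0$ for all $z\in\mathbb R^m_{++}$ and $H\in\mathcal S$.*

*Proof.* We perturb $H$ at random. Let $u$ be a centered Gaussian vector with covariance $K$, let $y$ be a fixed vector, and let $s\in\mathbb R$ satisfy $sK\prec I$. Integration in an eigenbasis of $K$ gives

$$\mathbb E\exp\Big(\frac s2\|y+u\|^2\Big)=\det(I-sK)^{-1/2}\exp\Big(\frac s2\langle y,(I-sK)^{-1}y\rangle\Big).\tag{6}$$

Choose unit vectors $V_{\nu\mu}\in\mathcal S_\mu$ with $\|M_{\nu\mu}V_{\nu\mu}\|=c_{\nu\mu}$. With independent standard normal variables $\xi_{\nu\mu}$, define $G\in\mathcal S$ by

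$$G_\mu:=\sqrt{z_\mu}\sum_\nu\xi_{\nu\mu}V_{\nu\mu}.$$

Let $\Gamma_\nu$ and $K_\nu$ be the covariances of $G_\nu$ and $M_\nu(G)$. Both are linear in $z$, and

$$\mathrm{tr}\,\Gamma_\nu=mz_\nu,\qquad \mathrm{tr}\,K_\nu\ge\sum_\mu c_{\nu\mu}^2z_\mu>0 .$$

We first bound $M_\nu(H+G)$ from below. There is a unique $\tau_\nu>0$ with $\det(I+K_\nu/\tau_\nu)=\eta$, and it is smooth in $z$ by the implicit function theorem. From $\det(I+K_\nu/\tau_\nu)\ge\mathrm{tr}\,K_\nu/\tau_\nu$ we get

$$\tau_\nu\ge\frac1\eta\sum_\mu c_{\nu\mu}^2z_\mu.\tag{7}$$

Put $A_\nu(z):=(I+K_\nu/\tau_\nu)^{-1}$. By (6) with $s=-1/\tau_\nu$ and Markov's inequality, the estimate

$$\|M_\nu(H+G)\|^2\ge\langle M_\nu(H),A_\nu(z)M_\nu(H)\rangle+\tau_\nu\tag{8}$$

fails with probability at most $e^{1/2}\eta^{-1/2}=1/(4m)$.

Next we bound $H_\nu+G_\nu$ from above. The operator $\Gamma_\nu/(2mz_\nu)$ is positive semidefinite, has trace $1/2$, and does not depend on $z$. Hence $B_\nu:=(I-\Gamma_\nu/(2mz_\nu))^{-1}$ satisfies $B_\nu\succeq I$ and $\det B_\nu\le2$. By (6) with $s=1/(2mz_\nu)$ and Markov's inequality, the estimate

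$$\|H_\nu+G_\nu\|^2\le\langle H_\nu,B_\nu H_\nu\rangle+8m^2z_\nu\tag{9}$$

fails with probability at most $\sqrt2\,e^{-2m}\le1/(4m)$.

Some value of $G$ therefore satisfies (8) and (9) for all $\nu$. For this value, (7) gives

$$\|M_\nu(H+G)\|^2-\|H_\nu+G_\nu\|^2\ge f_\nu(z,H)+r_\nu(z),\qquad\nu=1,\dots,m.$$

By (5), the left side is nonpositive for at least one $\nu$, whether or not $H+G=0$. □

The second lemma is a general position argument. Let $\Delta:=\{d\in\mathbb R^m_+:\sum_\nu d_\nu=1\}$.

**Lemma 2.** *Let $d\mapsto F_d$ be a Lipschitz map from $\Delta$ to the self-adjoint operators on $\mathcal S$. Suppose that $F_d$ has at least $m$ positive eigenvalues for every $d$ in a compact set $\Delta_0\subset\Delta$. Then there is a continuous $H:\Delta\to\mathcal S$ such that $\langle H(d),F_dH(d)\rangle$ is nonnegative on $\Delta$ and positive on $\Delta_0$.*

*Proof.* Take $H(d):=[F_d]_+V$ with $V$ fixed, so that $\langle H(d),F_dH(d)\rangle=\langle V,[F_d]_+^3V\rangle\ge0$. It suffices to find $V$ with $[F_d]_+V\ne0$ on $\Delta_0$, and we may assume $\Delta_0\ne\emptyset$.

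The map $d\mapsto[F_d]_+$ is Lipschitz, because $[\cdot]_+$ is a projection onto a convex cone. The $m$th largest eigenvalue of $F_d$ has a positive lower bound on $\Delta_0$. Cover $\Delta_0$ by $O(\delta^{-(m-1)})$ balls of radius $\delta$ with centers $d^j\in\Delta_0$.

If $\|V\|\le1$ and $[F_d]_+V=0$ for some $d\in\Delta_0$, then $\|[F_{d^j}]_+V\|=O(\delta)$ for some $j$. The components of $V$ along $m$ leading orthonormal eigenvectors of $F_{d^j}$ are then $O(\delta)$. For each $j$, this confines $V$ to a set of volume $O(\delta^m)$. The exceptional $V$ in the unit ball thus lie in a set of volume $O(\delta)$ for every small $\delta>0$. So they form a null set. □

*Proof of Proposition 2.* Replacing $L$ by $L+\epsilon I$ and letting $\epsilon\downarrow0$, we may assume (1). We may also assume $m\ge2$, since the sum vanishes for $m=1$.

Let $M:=(tI-L)(tI+L)^{-1}$. For $H=tX+L(X)$ we have

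$$\|H_\nu\|^2-\|M_\nu(H)\|^2=4t\langle X_\nu,L_\nu(X)\rangle,$$

so $M$ satisfies (5). The left side of (4) equals $\sum_j\log^+|\mu_j|$, where the $\mu_j$ are the eigenvalues of $M$. This sum is continuous in $M$, and (5) is an open condition. It is therefore enough to bound the sum when all $c_{\nu\mu}$ are positive.

Use the notation of Lemma 1, and set

$$R:=8m^3\eta,\qquad\epsilon:=\frac{\min_{\nu,\mu}c_{\nu\mu}^2}{2mR},\qquad z_\nu(d):=\frac1{d_\nu+\epsilon},\qquad\Delta_0:=\{d\in\Delta:\langle d,r(z(d))\rangle\le0\}.$$

For $d\in\Delta_0$ we have

$$\sum_{\nu,\mu}\frac{d_\nu c_{\nu\mu}^2}{d_\mu+\epsilon}\le8m^2\eta\sum_\nu\frac{d_\nu}{d_\nu+\epsilon}\le R .$$

Some $d_\nu$ is at least $1/m$, so $d_\mu+\epsilon\ge2\epsilon$ for every $\mu$. Thus $d_\mu\ge\epsilon$ and $d_\mu+\epsilon\le2d_\mu$. Let $D$ be the transformation that multiplies the $\nu$th block by $\sqrt{d_\nu}$. Then

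$$|||DMD^{-1}|||^2\le\sum_{\nu,\mu}\frac{d_\nu}{d_\mu}c_{\nu\mu}^2\le2R\qquad\text{for }d\in\Delta_0.\tag{10}$$

For $d\in\Delta$, define the self-adjoint operator $F_d$ by $\langle H,F_dH\rangle=\sum_\nu d_\nu f_\nu(z(d),H)$. It is Lipschitz in $d$. We claim that there is a $d\in\Delta_0$ for which $F_d$ has at most $m-1$ positive eigenvalues.

Suppose not. Take $H(d)$ from Lemma 2, and define the continuous map $\Phi:\Delta\to\mathbb R^m$ by

$$\Phi_\nu(d):=f_\nu(z(d),sH(d))+r_\nu(z(d)),$$

where $s>0$ is a constant. Then

$$\langle d,\Phi(d)\rangle=s^2\langle H(d),F_dH(d)\rangle+\langle d,r(z(d))\rangle .$$

This is positive off $\Delta_0$. For large $s$ it is also positive on the compact set $\Delta_0$. A continuous variational inequality on a nonempty compact convex set has a solution [7, Corollary 2.2.5]. So some $d^*\in\Delta$ satisfies $\langle\Phi(d^*),d-d^*\rangle\ge0$ for all $d\in\Delta$. Taking the vertices of $\Delta$ for $d$ gives

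$$\Phi_\nu(d^*)\ge\langle d^*,\Phi(d^*)\rangle>0\qquad\text{for every }\nu .$$

This contradicts Lemma 1 and proves the claim.

Fix $d$ as in the claim. Let $A$ and $B$ act on the $\nu$th block as $A_\nu(z(d))$ and $B_\nu$, and put $N:=A^{1/2}DMD^{-1}B^{-1/2}$. With $H':=B^{1/2}DH$ we have

$$\langle H,F_dH\rangle=\|NH'\|^2-\|H'\|^2 .$$

Hence at most $m-1$ singular values of $N$ exceed $1$. By (10) and $A\preceq I\preceq B$, none exceeds $\sqrt{2R}$. Therefore

$$\Pi(DMD^{-1})\le\Pi(A^{-1/2})\,\Pi(N)\,\Pi(B^{1/2})\le\eta^{m/2}(2R)^{m/2}2^{m/2}=(8192\,e^2m^7)^{m/2}\le(5m)^{7m/2}.$$

Since $DMD^{-1}$ and $M$ have the same eigenvalues, Weyl's inequality gives (4). □

The right side of (4) must grow at least linearly in $m$.

*Example 1.* Let $m\ge3$ and $n_1=\cdots=n_m=1$. Put $(Lx)_\nu:=-x_{\nu+1}$, where $x_{m+1}:=-x_1$. For $x\ne0$, we cannot have $x_\nu x_{\nu+1}>0$ at every $\nu$ with $x_\nu\ne0$. So $L$ has the Cartesian $P_0$-property. Its eigenvalues are the numbers $-\zeta$ with $\zeta^m=-1$, and these satisfy $\sum\operatorname{Re}\zeta=0$ and $\sum(\operatorname{Re}\zeta)^2=m/2$. By (3),

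$$\sum_j\omega_1(\lambda_j)>\tfrac12\sum_\zeta|\operatorname{Re}\zeta|\ge\frac m4 .$$

The sum still exceeds $m/4$ for $L+\epsilon I$ when $\epsilon>0$ is small.

Proposition 2 also yields a global bound in terms of the constant $\alpha(L):=\min_{\|X\|=1}\max_\nu\langle X_\nu,L_\nu(X)\rangle$, which controls the Lipschitz constant of the solution map in [4].

**Corollary 1.** *If $L$ has the Cartesian P-property, then*

$$\sum_{\operatorname{Re}\lambda_j<0}\frac{|\operatorname{Re}\lambda_j|}{|\lambda_j|}\le5m\log(5m)\Big(1+\log_4\frac{|||L|||}{\alpha(L)}\Big).$$

*Proof.* By (3),

$$\omega_t(\lambda)\ge\frac45\,\frac{|\operatorname{Re}\lambda|}{|\lambda|}\qquad\text{if }\operatorname{Re}\lambda<0\text{ and }t/2\le|\lambda|\le2t.\tag{11}$$

Since $\|L(X)\|\ge\alpha(L)\|X\|$, all $|\lambda_j|$ lie between $\alpha(L)$ and $|||L|||$. Cover this range by intervals $[t/2,2t]$ and apply (4) to each. □

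These results also apply to the Newton equations of the continuation method of Chen and Tseng [5]. After elimination, the Newton operator is $L$ plus a positive definite transformation that maps each block into itself [4, equation (37)]. If $L$ has the Cartesian $P_0$-property, this sum satisfies (1). Propositions 1 and 2 therefore hold for it at every iterate and for every positive smoothing parameter.

## 4. Transformations with prescribed eigenvalues

Condition (1) makes sense on any product of $m$ Euclidean spaces, and it suffices to construct examples there. Indeed, each factor embeds isometrically in some $\mathcal S_\nu$, and extending $L$ by the identity on the orthogonal complement preserves (1).

Taking direct sums on separate blocks, and adding $\epsilon I$ with $\epsilon>0$, gives

$$m(\Lambda\cup\Lambda')\le m(\Lambda)+m(\Lambda'),\qquad m(\Lambda+\epsilon)\le m(\Lambda).\tag{12}$$

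A list in the open right half-plane needs only one block, since a real normal matrix with these eigenvalues is strongly monotone.

Now let $\mathcal Z$ be a finite list in the open first quadrant, and put $\Lambda_{\mathcal Z}:=(-\mathcal Z)\cup(-\bar{\mathcal Z})$. Let $E$ be the complex span of the functions $s^pe^{-\zeta s}$ on $(0,\infty)$, where $\zeta\in\mathcal Z$ and $p\ge0$ is an integer less than the multiplicity of $\zeta$. Since $E\cap\bar E=\{0\}$, we may define

$$U:=\{\operatorname{Re}u:u\in E\}\subset L^2(0,\infty),\qquad J(\operatorname{Re}u):=\operatorname{Re}(iu),\qquad Tf:=-f'.$$

Then $J^2=-I$ and $JT=TJ$. The eigenvalues of $T$ on $U$ are $\mathcal Z\cup\bar{\mathcal Z}$, and

$$\langle Tf,g\rangle+\langle f,Tg\rangle=f(0)g(0).\tag{13}$$

Set $\gamma(\mathcal Z):=\max\{|\langle Jf,f\rangle|:f\in U,\ \|f\|=1\}$.

**Proposition 3.** *If $k\ge3$ and $\gamma(\mathcal Z)<\cot(\pi/k)$, then $m(\Lambda_{\mathcal Z})\le k$.*

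*Proof.* Let $W:=\cos(\pi/k)I+\sin(\pi/k)J$. Then $W^k=-I$, and $W$ commutes with $T$. By the hypothesis,

$$[f,g]:=\langle Wf,g\rangle+\langle f,Wg\rangle$$

is an inner product on $U$. By (13), $[Tf,f]=(Wf)(0)f(0)$.

Choose $b\in U$ with $[b,f]=f(0)$ for all $f\in U$. On the product of $k$ copies of $(U,[\cdot,\cdot])$, define

$$L_\nu(f_1,\dots,f_k):=-Tf_\nu+\big((Wf_\nu)(0)-f_{\nu+1}(0)\big)b,\qquad f_{k+1}:=-f_1 .$$

Then

$$[f_\nu,L_\nu(f_1,\dots,f_k)]=-f_\nu(0)f_{\nu+1}(0).$$

Suppose that $(f_1,\dots,f_k)\neq0$ and that this number is negative whenever $f_\nu\ne0$. Going around the cycle, we find that $f_1(0),\dots,f_{k+1}(0)$ are all nonzero and of one sign, which is impossible. Hence $L+\epsilon I$ satisfies (1) for every $\epsilon>0$.

On the subspace $\{(f,Wf,\dots,W^{k-1}f):f\in U\}$, the transformation $L$ acts as $-T$. So $\Lambda_{\mathcal Z}$ is among its eigenvalues.

Finally, $\gamma(\mathcal Z+\epsilon)\to\gamma(\mathcal Z)$ as $\epsilon\downarrow0$, because multiplication by $e^{-\epsilon s}$ identifies the two spaces and their operators $J$. Apply the construction to $\mathcal Z+\epsilon$ for a small $\epsilon$, and add $\epsilon I$. □

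It remains to estimate $\gamma$. We first treat a single point, and then widely spaced points.

**Lemma 3.** *(i) If $\mathcal Z=\{\zeta\}$ and $\theta=\arg\zeta$, then $\gamma(\mathcal Z)\le\cot\theta$ and $|||J|||\le\cot(\theta/2)$.*

*(ii) There is an absolute constant $\kappa>1$ with the following property. Let $\zeta_j=a_j+ib_j$, $j=1,\dots,n$, satisfy $0<b_j\le3a_j$ and $a_{j+1}\ge\kappa a_j$. Then*

$$\gamma(\{\zeta_1,\dots,\zeta_n\})\le\tfrac{11}{10}\max_j\frac{a_j}{b_j}.$$

*Proof.* (i) Let $f=\operatorname{Re}(ce^{-\zeta s})$ with $c\neq0$, and put $\rho:=|c|^2/(4\operatorname{Re}\zeta)$ and $\phi:=\arg(c^2/\zeta)$. Integration gives

$$\|f\|^2=\rho(1+\cos\theta\cos\phi),\qquad\|Jf\|^2=\rho(1-\cos\theta\cos\phi),\qquad\langle Jf,f\rangle=-\rho\cos\theta\sin\phi .$$

The first bound follows from $\sin\theta\,|\sin\phi|\le1+\cos\theta\cos\phi$. The second follows from $(1+\cos\theta)/(1-\cos\theta)=\cot^2(\theta/2)$.

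(ii) The space $U$ is the direct sum of the $J$-invariant planes $U_j$ belonging to the points $\zeta_j$. Dropping the index, an element of such a plane has the form

$$f(s)=e^{-as}\Big(x\cos bs+y\,\frac ab\sin bs\Big).$$

The number $a\|f\|^2$ is a positive definite quadratic form in $(x,y)$ that depends continuously on $b/a\in[0,3]$. At $b=0$ we read $\frac ab\sin bs$ as $as$. By compactness and the bound $|f(s)|\le e^{-as}(|x|+|y|as)$, there is an absolute $C_0$ with

$$|f(s)|\le C_0\sqrt a\,e^{-as/2}\|f\|.$$

Hence $|\langle f_j,g_l\rangle|\le2C_0^2\kappa^{-|j-l|/2}\|f_j\|\|g_l\|$ for $f_j\in U_j$ and $g_l\in U_l$. Put $\delta:=1/61$, and choose $\kappa$ so that $4C_0^2/(\sqrt\kappa-1)\le\delta$. The Cauchy–Schwarz inequality gives

$$\sum_{j\ne l}|\langle f_j,g_l\rangle|\le\delta\Big(\sum_j\|f_j\|^2\Big)^{1/2}\Big(\sum_l\|g_l\|^2\Big)^{1/2}.$$

Let $\gamma_0:=\max_ja_j/b_j\ge1/3$. By (i), the norm of $J$ on each $U_j$ is at most $1+2\gamma_0\le5\gamma_0$. For $f=\sum_jf_j$ we obtain

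$$|\langle Jf,f\rangle|\le(1+5\delta)\gamma_0\sum_j\|f_j\|^2\le\frac{1+5\delta}{1-\delta}\,\gamma_0\|f\|^2=\tfrac{11}{10}\gamma_0\|f\|^2 .\qquad\square$$

**Corollary 2.** *For $m\ge2$, every $\lambda\ne0$ with $|\arg\lambda|<\pi-\pi/m$ is an eigenvalue of a transformation with the Cartesian P-property and at most $m$ blocks.*

*Proof.* Only $\operatorname{Re}\lambda\le0$ needs attention. Then $m\ge3$, and we may take $\operatorname{Im}\lambda<0$. Apply Lemma 3(i) and Proposition 3 to $\zeta=\epsilon-\lambda$ for a small $\epsilon>0$, and use (12). □

This recovers the known sharpness of Kellogg's wedge. The next consequence has no counterpart for scalar blocks.

**Corollary 3.** *For every $n$, some transformation with three blocks and the Cartesian P-property has all $2n$ numbers $-\kappa^j(1\pm2i)$, $j=1,\dots,n$, as eigenvalues.*

*Proof.* Lemma 3(ii) gives $\gamma\le11/20<\cot(\pi/3)$, so Proposition 3 applies. □

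In particular, the last factor in Corollary 1 cannot be omitted.

## 5. The least number of blocks

We now prove the second inequality in (2).

**Proposition 4.** *There is an absolute constant $C$ such that $m(\Lambda)\le C(1+\beta(\Lambda))/\theta(\Lambda)$ for every admissible $\Lambda$.*

The plan is to split $\Lambda$ into lists to which Proposition 3 applies. Points close to the imaginary axis can be arbitrarily numerous, so Lemma 3 does not suffice. For these points we use two classical results about the open right half-plane $\mathbb C_+$.

**Theorem 1.** *(i) (Carleson's corona theorem [8, Chapter VIII].) Let $g_1,g_2$ be analytic in $\mathbb C_+$, with $|g_1|,|g_2|\le1$ and $\max\{|g_1|,|g_2|\}\ge\delta>0$. Then $g_1u_1+g_2u_2=1$ for some analytic $u_1,u_2$ bounded by a constant that depends only on $\delta$.*

*(ii) (von Neumann's inequality [15].) Let $T$ act on a finite-dimensional complex Hilbert space, with $T+T^*\succeq0$ and spectrum in $\mathbb C_+$. Then $|||\psi(T)|||\le\sup_{\mathbb C_+}|\psi|$ for every bounded analytic $\psi$.*

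By a *shell* we mean a set $\{2^l\le|\zeta|<2^{l+1}\}$ with $l\in\mathbb Z$. The *weight* of $\zeta$ is $\operatorname{Re}\zeta/|\zeta|$.

**Lemma 4.** *Suppose that $\operatorname{Im}\zeta>3\operatorname{Re}\zeta>0$ for all $\zeta\in\mathcal Z$, and that the points of $\mathcal Z$ in each shell have total weight at most $2$. Then $\gamma(\mathcal Z)$ is bounded by an absolute constant.*

*Proof.* Consider the Blaschke products

$$g_1(z):=\prod_{\zeta\in\mathcal Z}\frac{z-\zeta}{z+\bar\zeta},\qquad g_2(z):=\overline{g_1(\bar z)} .$$

All weights are below $1/3$, and $\operatorname{artanh}x\le2x$ on $[0,1/3]$. For $t>0$, the suprema of $2t|\zeta|/(t^2+|\zeta|^2)$ over the shells sum to at most $10$. Hence (3) gives

$$-\log|g_1(t)|=\sum_\zeta\omega_t(-\zeta)\le40 .$$

The function $g_1$ has no zeros or poles in the closed fourth quadrant. It has modulus one on the imaginary axis and at infinity. By the maximum principle for $1/g_1$, we have $|g_1|\ge e^{-40}$ in that quadrant. Likewise $|g_2|\ge e^{-40}$ in the first quadrant.

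Take $u_1,u_2$ from Theorem 1(i), and put

$$\psi:=i-2ig_1u_1=-i+2ig_2u_2 .$$

The complexification of $U$ is $E\oplus\bar E$. We have $g_1(T)=0$ on $E$ and $g_2(T)=0$ on $\bar E$, so $\psi(T)=J$. By (13) and Theorem 1(ii), $\gamma(\mathcal Z)\le|||J|||\le1+2\sup|u_1|$. □

*Proof of Proposition 4.* The function $\omega_t(\lambda)$ extends continuously to $(t,\lambda)\in[0,\infty]\times(\mathbb C\setminus(-\infty,0])$. Hence $\beta(\Lambda-\epsilon)\to\beta(\Lambda)$ as $\epsilon\downarrow0$, and clearly $\theta(\Lambda-\epsilon)\to\theta(\Lambda)$. By (12), we may therefore assume that $\Lambda$ has no purely imaginary points.

The points in the right half-plane cost one block. Write the remaining points, if there are any, as $\Lambda_{\mathcal Z}$. Put $\theta:=\theta(\Lambda)$ and $n:=\lceil2\beta(\Lambda)\rceil\ge1$. By (11), the points of $\mathcal Z$ in each shell have total weight at most $n$.

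First consider the points with $\operatorname{Im}\zeta>3\operatorname{Re}\zeta$. Distribute them among $n$ lists, placing each point in a list whose weight in that point's shell is currently smallest. Every list then has weight at most $2$ in every shell. By Lemma 4 and Proposition 3, each list costs at most $k_0$ blocks, where $k_0$ is absolute.

Each of the other points has weight at least $1/4$, so a shell contains at most $4n$ of them. Fix an integer $p$ with $2^{p-3}\ge\kappa$. Split these points into $4np$ lists, each of which has at most one point per shell and meets only shells whose indices are congruent modulo $p$. Within a list, consecutive real parts have ratio at least $2^{p-3}$. Lemma 3(ii) gives

$$\gamma\le\tfrac{11}{10}\cot\theta\le\frac{11}{10\,\theta}.$$

Since $\cot(\pi/k)\ge k/4$ for $k\ge4$, Proposition 3 applies with $k=\lceil5/\theta\rceil$.

By (12), $m(\Lambda)\le1+nk_0+4np\lceil5/\theta\rceil$. This has the required form because $\theta\le\pi/2$. □

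Combining Propositions 2 and 4 gives the following description of $m(\Lambda)$.

**Corollary 4.** *(i) On any family of admissible lists, $m(\Lambda)$ is bounded if and only if $\beta(\Lambda)$ is bounded.*

*(ii) There are absolute constants $c,C>0$ such that every admissible $\Lambda$ with $\theta(\Lambda)\ge\theta_0>0$ satisfies*

$$c\,\frac{1+\beta(\Lambda)}{\log(2+\beta(\Lambda))}\le m(\Lambda)\le\frac C{\theta_0}\,(1+\beta(\Lambda)).$$

*Proof.* The lower bound in (ii) follows from (4) and $m(\Lambda)\ge1$. The upper bound is Proposition 4. For (i) it remains to bound $1/\theta(\Lambda)$ in terms of $\beta(\Lambda)$. If $\theta:=\theta(\Lambda)<\pi/2$, take a point $\lambda$ that attains $\theta$ and put $t=|\lambda|$ in (3). This gives $\beta(\Lambda)\ge\log\cot(\theta/2)\ge\log(1/\theta)$. □

## 6. Conclusion

We have described the eigenvalues permitted by the Cartesian P-property in terms of the number of blocks alone. A single eigenvalue obeys exactly the restriction known for P-matrices of order $m$. Large blocks allow arbitrarily many eigenvalues in the left half-plane, subject to a Blaschke bound at every scale. For families of admissible lists,

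$$\text{bounded number of blocks}\iff\text{bounded Blaschke sum }\beta .$$

Two quantitative questions are left open. We do not know whether the logarithm in (4) is needed, since Example 1 gives only linear growth. Also, when $\beta$ and $1/\theta$ are both large, our lower bound on $m(\Lambda)$ is of order $\max\{1/\theta,\ \beta/\log\beta\}$, whereas the construction uses of the order of $\beta/\theta$ blocks.
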